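# The Duration of the Unimodal Phase from Almost Every Small Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

A multimodal network trained from small weights often passes through a phase in which it uses only one modality. Zhang, Latham and Saxe (2024) derived formulas for the length of this phase in deep linear networks, assuming balanced rank-one weights that realign instantly. We determine the length with proof, for every depth $L$, every fusion layer $L_f\ge2$, every width, any number of correlated modalities, and almost every direction of initialization. For $L_f=2$, the predicted duration is correct for generic vector-valued modalities and needs a sign correction for scalar ones. For $L_f\ge3$, the predicted powers of the initialization scale are correct, but the constants depend on the initial direction. We identify them as blow-up times of explicit polynomial flows. Even from balanced and aligned weights, the predicted duration must be multiplied by a rotation factor, which we compute in closed form and which can be arbitrarily large.

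## 1 Introduction

A network trained on several input streams often learns one of them long before the others (Wang et al., 2020; Wu et al., 2022). The interval in between is the *unimodal phase*. Its length matters because training may stop, or the first modality may be overfitted, before the phase ends.

Zhang, Latham and Saxe (2024), henceforth ZLS, calculated this length for deep linear networks with two modalities. Their calculation is heuristic and rests on three simplifications. The layers are balanced and of rank one. The branches start with equal norms, each aligned with its own input-output correlation. Once the first modality is learned, the waiting branch turns toward the residual correlation in negligible time.

We remove all three. The outcome depends on the depth of the branches. A two-layer branch generically turns much faster than it grows, and its initial direction does not affect the leading-order duration. A deeper branch turns and grows on the same time scale, so both its initial direction and the angle through which it must turn affect the leading order.

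Our contributions are as follows. (i) We prove an explicit formula for the duration when fusion occurs at the second layer (Theorem 1). (ii) For every deeper fusion layer and every positive definite input covariance, we prove exact asymptotics for the first two learning times from almost every initial direction, and hence almost surely under Gaussian initialization (Theorem 2). (iii) In the balanced setting of ZLS we obtain a closed form, which agrees with theirs exactly when no rotation is needed (Corollary 3). (iv) We show that wide Gaussian late fusion networks recover their time ratio when no rotation is needed (Corollary 4).

### 1.1 Related Work

The model, its unimodal saddles and the predicted time scales are due to ZLS. Huang et al. (2022) showed that random initialization can decide which modality wins in a nonlinear late fusion model. Zhang, Saxe and Latham (2025) describe saddle-to-saddle learning across architectures, with a partly heuristic treatment of the dynamics.

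The closest rigorous results concern diagonal linear networks, which are late fusion networks of width one with scalar modalities. Berthier (2023) and Pesme and Flammarion (2023) found the saddles and jump times at depth two. The sign correction in Theorem 1 is already present in the latter work for that model. Zhao et al. (2026) found the sequence of saddles for deep diagonal networks from generic initial directions, using forward and backward blow-up times as we do in Corollary 4. In these models each branch moves along a fixed curve and no layers are shared. Both properties fail in our setting.

For general homogeneous networks, Kumar and Haupt (2025a) follow gradient flow up to the first saddle, assuming that the initial direction is attracted to a nondegenerate maximizer of the correlation with the target. Kumar and Haupt (2025b) study directional convergence near sparse saddles. Our later stages have the form of the alternating gradient flows of Kunin et al. (2025), who prove agreement with gradient flow for diagonal networks. Our proofs use the conservation laws of Arora et al. (2018) and Du et al. (2018), and the observation of Ji and Telgarsky (2019) that these laws force large layers to be nearly of rank one.

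## 2 Problem Setup

### 2.1 Multimodal Data

The input $x=(x_1,\dots,x_M)$ has $M\ge2$ modalities $x_m\in\mathbb R^{d_m}$, and the target $y$ is scalar. We assume that $\Sigma=\langle xx^\top\rangle$ is positive definite and denote its blocks by $\Sigma_{mm'}$. The input-output correlation is $s=\langle yx\rangle\neq0$, with blocks $s_m$. Throughout, $|\cdot|$ is the Euclidean or Frobenius norm and $\hat z=z/|z|$.

### 2.2 Multimodal Fusion Linear Network

Write $p=L_f\ge2$ and $q=L-L_f\ge0$. Each modality has a *branch* of $p$ layers. The branch outputs are summed and passed through a shared *trunk* of $q$ layers. The network computes $\sum_m w_m^\top x_m$, where

$$
w_m=P_m^\top v,\qquad P_m=W_m^p\cdots W_m^1,\qquad v=(W^L\cdots W^{p+1})^\top. \tag{1}
$$

All hidden layers have width $n\ge1$. In late fusion ($q=0$), each $W_m^p$ is a row and $v=1$.

### 2.3 Gradient Descent Dynamics

The weights $\theta$ follow gradient flow on $\mathcal L=\frac12\langle(y-w^\top x)^2\rangle$:

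$$
\dot\theta=Dw(\theta)^\top e,\qquad e=s-\Sigma w,\qquad\theta(0)=\epsilon\,\Theta_0. \tag{2}
$$

We fix $\Theta_0$ and let $\epsilon\to0$. "Almost every" refers to Lebesgue measure.

Modality $m$ is *activated* when $|w_m|$ first reaches a fixed threshold $\delta>0$. We take $\delta$ sufficiently small in terms of the data and $L$. None of the limits below depends on it. The activation times are $t_1\le t_2\le\cdots$, and the unimodal phase has duration $t_2-t_1$.

## 3 Multimodal Linear Networks Fused at the Second Layer

### 3.1 Loss Landscape

For a set $S$ of modalities, let $w^S$ be the least-squares predictor that uses only $S$, and let $\mathcal L_S$ be its loss. These predictors are the possible plateaus. Define, for any $p$ and $q$,

$$
g^S=s-\Sigma w^S,\qquad \gamma_S=\Big(\sum_{m\in S}|w_m^S|^{2/p}\Big)^{pq/(2L)}. \tag{3}
$$

On a plateau, the residual correlation $g^S$ drives the waiting branches and $\gamma_S$ is the gain of the trunk. When $a$ is the first modality, we abbreviate

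$$
g_m=s_m-\Sigma_{ma}\Sigma_{aa}^{-1}s_a,\qquad\gamma=|\Sigma_{aa}^{-1}s_a|^{q/L},\qquad k_m=|s_m|/|s_a|.
$$

Near the origin, put $\Theta=\theta/\epsilon$ and $\tau=\epsilon^{L-2}t$. As $\epsilon\to0$, equation (2) becomes

$$
\frac{d\Theta}{d\tau}=\nabla F(\Theta),\qquad F(\Theta)=s^\top w(\Theta),\qquad\Theta(0)=\Theta_0. \tag{4}
$$

### 3.2 Duration of the Unimodal Phase

**Theorem 1.** *Let $L\ge L_f=2$. Suppose that $|s_a|>|s_m|>0$ and $g_m\ne0$ for all $m\ne a$. For each $m\neq a$ with $d_m\ge2$, suppose that $\Sigma_{ma}$ avoids a certain null set, which is determined by $L,\Sigma_{aa},s_a,s_m$ and does not contain $0$. Set $\chi_m=-1$ if $d_m=1$ and $s_mg_m<0$, and $\chi_m=1$ otherwise.*

*Then, for almost every $\Theta_0$, modality $a$ is activated first and*

$$
\frac{t_2-t_1}{\ln(1/\epsilon)}\longrightarrow\min_{m\ne a}\frac{1-\chi_mk_m}{\gamma\,|g_m|}. \tag{5}
$$

*If $L=2$, then $t_1\sim|s_a|^{-1}\ln(1/\epsilon)$. If $L\ge3$, then (4) blows up at a finite time $T_1$, and $t_1\sim T_1\epsilon^{2-L}$.*

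The proof is in Appendix B. For $L=2$ and two modalities $a,b$, the theorem gives

$$
\frac{t_2}{t_1}\longrightarrow1+\frac{|s_a|-\chi_b|s_b|}{|g_b|}. \tag{6}
$$

With $\chi_b=1$ this is Equation (9) of ZLS. With $\chi_b=-1$, the waiting branch has grown with the wrong sign and must first undo that growth.

The second case occurs in the scalar family simulated by ZLS. There $y=x_a+x_b$, the standard deviations are $\sigma_a>\sigma_b$, and $\chi_b=-1$ when the correlation coefficient $\rho$ is below $-\sigma_b/\sigma_a$. Their implementation appendix uses the expression $1+(\sigma_a^2/\sigma_b^2-1)/(1-\rho^2)$. In this range it agrees with (6) and differs from their general formula.

## 4 Deep Multimodal Linear Networks

We now take $3\le L_f\le L$.

### 4.1 Limiting Dynamics

The limit consists of a sequence of stages, none of which involves $\epsilon$.

**Stage 1.** Run (4). The stage *succeeds* if the solution blows up at a finite time $T_1$ and exactly one branch, $m_1$, is unbounded. In that case the other branches converge and $\hat v$ converges to a unit vector $v_*$ (Appendix C.1).

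**Stage $j+1$.** Let $S=S_j=\{m_1,\dots,m_j\}$. If $g^S=0$, then $w^S$ is the global minimizer and we stop. Otherwise, the weights $X_m$ of each branch $m\notin S$ continue from their values at the end of stage $j$ under

$$
\frac{dX_m}{d\tau}=\gamma_S\,\nabla_{X_m}\big(v_*^\top P_m(X_m)\,g_m^S\big). \tag{7}
$$

These equations are decoupled. The stage *succeeds* if the smallest of their blow-up times, $T_{j+1}$, is finite and is attained by a single branch $m_{j+1}$.

### 4.2 Duration of the Unimodal Phase

**Theorem 2.** *Let $3\le L_f\le L$.*

*(a) For almost every $\Theta_0$, every stage succeeds. Each modality with $s_m\neq0$ equals $m_1$ on a nonempty open set of $\Theta_0$.*

*(b) Whenever stages 1 and 2 succeed, the first two modalities activated are $m_1$ and $m_2$ for small $\epsilon$, and*

$$
t_1\sim T_1\epsilon^{2-L},\qquad t_2-t_1\sim T_2\epsilon^{2-L_f},\qquad\frac{t_2}{t_1}-1\sim\frac{T_2}{T_1}\,\epsilon^{L-L_f}. \tag{8}
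$$

*Moreover, $w(t_1+\tau\epsilon^{2-L_f})\to w^{\{m_1\}}$ for every $0<\tau<T_2$.*

*(c) Suppose that stages $1,\dots,J+1$ succeed and that, with $S_0=\emptyset$,*

$$
\mathcal L_{S_j\setminus\{m\}}\ge\mathcal L_{S_{j-1}}\qquad\text{for all }j\le J\text{ and }m\in S_j. \tag{9}
$$

*Then, for each $j\le J$, modality $m_{j+1}$ is activated at $t_{j+1}$, we have $t_{j+1}-t_j\sim T_{j+1}\epsilon^{2-L_f}$, and $w(t_j+\tau\epsilon^{2-L_f})\to w^{S_j}$ for $0<\tau<T_{j+1}$.*

The proof is in Appendix C. By (a) and (b), the asymptotics (8) hold almost surely under Gaussian initialization whenever the optimal predictor uses at least two modalities. No other condition on the data is needed. At every finite width the weaker modality is learned first with positive probability, so the order is not determined by the norms $|s_m|$.

Condition (9) concerns only the later plateaus, since it is automatic for $j=1$. It prevents a learned modality from being forgotten.

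### 4.3 The Cost of Rotation

The blow-up times can be evaluated for the weights assumed by ZLS. Call $\Theta_0$ *balanced and aligned* if

$$
W_m^l=r_m^l\,r_m^{l-1\top},\qquad W^l=\sqrt M\,r^l\,r^{l-1\top}
$$

for unit vectors with $r_m^0=\hat s_m$, $r_m^p=r^p$ and $r^L=1$. Then $\epsilon$ is their $u_0$. Let $\phi_m$ be the angle between $s_m$ and $g_m$, and define

$$
\Omega_p(\phi)=(p-2)\int_0^\infty\frac{dx}{(1+2x\cos\phi+x^2)^{(p-1)/2}}, \tag{10}
$$

$$
I=\int_1^\infty x^{1-L}\Big[1+\sum_{m\ne a}\big(k_m+(1-k_m)x^{p-2}\big)^{\frac2{2-p}}\Big]^{-q/2}dx.
$$

**Corollary 3.** *Let $3\le L_f\le L$ and let $\Theta_0$ be balanced and aligned. Suppose that $|s_a|>|s_m|>0$ and $g_m\ne0$ for all $m\ne a$. Suppose also that the minimum of $(1-k_m)\Omega_p(\phi_m)/|g_m|$ over $m\neq a$ is finite and attained only at $m=b$. Then*

$$
\frac{t_2}{t_1}-1\sim\Omega_{L_f}(\phi_b)\cdot\frac{|s_a|-|s_b|}{|g_b|}\cdot\frac{\epsilon^{L-L_f}}{(L_f-2)\,\gamma\,I}. \tag{11}
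$$

The proof is in Appendix D.1. For $M=2$, deleting the factor $\Omega$ gives Equation (12) of ZLS. This factor increases strictly from $\Omega_p(0)=1$ to $\Omega_p(\pi)=\infty$. For example,

$$
\Omega_3(\phi)=\frac{\phi}{\sin\phi},\qquad\Omega_4(\phi)=\frac2{1+\cos\phi}.
$$

Their formula therefore underestimates the duration whenever $\phi_b\ne0$.

The error is unbounded even on uniformly well-conditioned data. Take $d_a=1$, $d_b=2$ and

$$
\Sigma_{aa}=s_a=1,\quad\Sigma_{bb}=2I_2,\quad s_b=\tfrac12(1,0)^\top,\quad\Sigma_{ba}=\tfrac12(1-\cos\phi,-\sin\phi)^\top.
$$

Then $g_b=\frac12(\cos\phi,\sin\phi)^\top$. In three-layer late fusion, ZLS predict the time ratio $2$ for every $\phi\in(0,\pi)$. The true limit is $1+\phi/\sin\phi$.

### 4.4 Wide Late Fusion Networks

**Corollary 4.** *Let $L=L_f\ge3$, with two modalities satisfying $|s_a|>|s_b|>0$. Suppose that $g_b$ is a nonzero multiple of $s_b$, and let $\chi_b$ here be the sign of that multiple. Let the entries of $\Theta_0$ be independent $\mathcal N(0,1/n)$ variables. As $n\to\infty$, the random variable $\lim_{\epsilon\to0}t_2/t_1$ converges in probability to the right side of (6).*

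The proof is in Appendix D.2. The corollary shows why the late fusion formula of ZLS can match simulations with wide Gaussian layers and scalar modalities, although those weights are far from balanced.

## 5 Discussion

**Turning and growing.** With two layers per branch, the phase lasts a time of order $\ln(1/\epsilon)$ and a generic turn takes bounded time. With more layers, both times are of order $\epsilon^{2-L_f}$. Correlation between modalities can therefore delay a deep branch by rotating its signal, even when the size of that signal is unchanged.

**Scope.** Like the formulas of ZLS, our results concern scalar outputs, full-rank covariance and vanishing initialization. For general $\Theta_0$, the constants in (8) are blow-up times for which we have no closed form. We do not treat the exceptional covariances in Theorem 1, or the later plateaus when (9) fails.

# Appendix

Positive constants $c,C$ may depend on the data, the architecture, $\Theta_0$ and $\delta$. They do not depend on $\epsilon$, nor, unless stated, on the large auxiliary parameter $R$. We always let $\epsilon\to0$ before $R\to\infty$.

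## A Gradient Descent in Deep Multimodal Linear Networks

Let $\theta_m$ denote the weights of branch $m$, and put

$$
u_m=|W_m^1|,\qquad\bar u_m=u_m+\epsilon,\qquad u^2=\sum_mu_m^2,\qquad\alpha_m=(W_m^p\cdots W_m^2)^\top v.
$$

Then $w_m=W_m^{1\top}\alpha_m$ and $\dot W_m^1=\alpha_me_m^\top$. Lemmas 1 and 2 hold for $\dot\theta=Dw^\top e(t)$ with any continuous $e(t)$. They therefore also apply to (4), with $\epsilon=1$ and $e=s$.

### A.1 Balancing Properties

**Lemma 1.** *At every time there are unit vectors $r^l,r_m^l$, with $r_m^p=r^p$, such that*

$$
W^l=u\,r^lr^{l-1\top}+O(\epsilon),\qquad W_m^l=u_m\,r_m^lr_m^{l-1\top}+O(\epsilon),
$$

$$
v=(u+O(\epsilon))^q\,r^p,\quad\alpha_m=|v|(u_m+O(\epsilon))^{p-1}r_m^1,\quad w_m=|\alpha_m|(u_m+O(\epsilon))\,r_m^0.
$$

*Moreover,*

$$
|\dot\theta_m|\le C|v|\,\bar u_m^{p-1}|e_m|,\qquad|\dot{\hat v}|\le C\epsilon\,u^{q-2}\sum_m\bar u_m^{p-1}|e_m|, \tag{12}
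$$

*where the second bound holds once $u/\epsilon$ exceeds a constant.*

*Proof.* Differentiation shows that $W^{l+1\top}W^{l+1}-W^lW^{l\top}$ is constant for consecutive layers within a branch or within the trunk. So is $W^{p+1\top}W^{p+1}-\sum_mW_m^pW_m^{p\top}$. All these matrices are $O(\epsilon^2)$. Taking traces gives $|W_m^l|^2=u_m^2+O(\epsilon^2)$ and $|W^l|^2=u^2+O(\epsilon^2)$.

Starting from $r^L=1$, define unit vectors down the trunk and then down each branch by $W^{l\top}r^l=\beta_lr^{l-1}$, with $\beta_l\ge0$. We claim that $(I-r^lr^{l\top})W^l=O(\epsilon)$ for every layer. This is trivial at the top. If it holds for layer $l+1$, then $|W^{l+1}x|=O(\epsilon)$ for every unit $x\perp r^l$. The conservation law then gives $|W^{l\top}x|=O(\epsilon)$ for each layer directly below, which proves the claim.

Hence $\beta_l=u+O(\epsilon)$ in the trunk and $\beta_l=u_m+O(\epsilon)$ in branch $m$. The norms of $v,\alpha_m,w_m$ are products of the $\beta_l$. This proves everything except the bound on $\dot{\hat v}$, which is trivial if $q=0$.

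For $q\geq1$, put $\psi=\sum_mP_me_m$ and $Q_l=W^{l-1}\cdots W^{p+1}$, with $Q_{p+1}=I$. Then

$$
\dot v=\sum_{l>p}|W^L\cdots W^{l+1}|^2\,Q_l^\top Q_l\psi.
$$

Apply $\Pi=I-\hat v\hat v^\top$. Use $\Pi W_m^p=O(\epsilon)$ in the term $l=p+1$, and $W^{p+1}\Pi=O(\epsilon)$ in the others. Each term is at most $C\epsilon u^{2q-2}\sum_m\bar u_m^{p-1}|e_m|$. Dividing by $|v|\asymp u^q$ completes the proof. ∎

Under (2), the loss decreases and $\Sigma\succ0$, so $w$ is bounded. Lemma 1, applied to the largest branch, shows that $\theta$ is bounded uniformly in time and in small $\epsilon$.

### A.2 Leaving a Plateau

Say that branch $m$ *points along* $g\ne0$ *at level* $R$ if

$$
u_m>R\epsilon,\qquad|W_m^1(I-\hat g\hat g^\top)|<u_m/4,\qquad w_m^\top g>0.
$$

**Lemma 2.** *There is $R_0$ with the following property. A branch that points along $g$ at a level $R\ge R_0$ continues to do so while $|e_m-g|\le|g|/10$. During that time,*

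$$
\dot u_m\ge\tfrac12|g|\,u^qu_m^{p-1}.
$$

*Proof.* For large $R_0$, Lemma 1 gives $|\alpha_m|\ge0.9\,u^qu_m^{p-1}$ and $0.99\,u_m|\alpha_m|\le|w_m|\le u_m|\alpha_m|$. The component of $w_m$ orthogonal to $g$ is at most $u_m|\alpha_m|/4$. Hence $|w_m^\top\hat g|\ge0.95\,u_m|\alpha_m|$, and its sign cannot change.

Since $u_m\dot u_m=w_m^\top e_m$, we get $\dot u_m\ge0.85|g||\alpha_m|$. The quantity $|W_m^1(I-\hat g\hat g^\top)|$ grows at rate at most $0.1|g||\alpha_m|<\dot u_m/4$. All three conditions therefore persist. ∎

If $e_m\equiv g$, then $W_m^1(I-\hat g\hat g^\top)$ is constant, and the squared norm of every layer of the branch has derivative $2w_m^\top g$. So an unbounded branch points along $g$ at arbitrarily high levels. This observation applies to (4), and to (7) with $v=\gamma_Sv_*$.

**Lemma 3.** *Consider (2). Suppose that at some time $\mathcal L\le\mathcal L_S+o(1)$, that $w_m=o(1)$ for all $m\notin S$, and that a branch $b\notin S$ points along $g_b^S$ at level $R_0$. Until some $|w_m|$ with $m\notin S$ reaches $\delta$, we have*

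$$
|w-w^S|\le C_0\sqrt\delta,\qquad\dot u_b\ge\tfrac12|g_b^S|\,u^qu_b^{p-1},
$$

*where $C_0$ depends only on the data. This happens in finite time. If it is $|w_b|$ that reaches $\delta$, then $\mathcal L\le\mathcal L_S-c$ at that time.*

*Proof.* The first bound follows from monotonicity of the loss and the identity

$$
\tfrac12(w-w^S)^\top\Sigma(w-w^S)=\mathcal L(w)-\mathcal L_S+\sum_{m\notin S}w_m^\top g_m^S.
$$

For small $\delta$, Lemma 2 then gives the second bound. Since $u_b$ is bounded, the interval is finite.

While $\delta/2\le|w_b|\le\delta$, we have $\dot{\mathcal L}\le-|\alpha_b|^2|e_b|^2\le-c$. Crossing this range takes time at least $c$, because $\dot w$ is bounded. ∎

### A.3 Settling on a Plateau

**Lemma 4.** *Consider (2). Let $S$ be a nonempty proper subset with complement $D$, and put $\bar u_D=\max_{m\in D}\bar u_m$. Suppose that $|w_m|\ge\kappa>0$ on $[t_0,t]$ for every $m\in S$. Then, with constants depending on $\kappa$,*

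$$
|e_S(t)|\le C\exp(-c(t-t_0))+C\int_{t_0}^t\exp(-c(t-t'))\,\bar u_D(t')^{p-1}dt',
$$

$$
|w-w^S|\le C(|e_S|+\bar u_D^p),\qquad|v|=\Big(\sum_{m\in S}|w_m|^{2/p}\Big)^{pq/(2L)}+O(\bar u_D).
$$

*Proof.* Let $J_S$ and $J_D$ be the Jacobians of $w_S$ and $w_D$. We have $|J_S|\le C$ and $|J_D|\le C\bar u_D^{p-1}$. The first layers give

$$
|J_S^\top e_S|^2\ge\sum_{m\in S}|\alpha_m|^2|e_m|^2\ge c|e_S|^2.
$$

Put $V=e_S^\top\Sigma_{SS}^{-1}e_S$. Since $\dot\theta=J_S^\top e_S+J_D^\top e_D$,

$$
\tfrac12\dot V=-e_S^\top\big(J_S+\Sigma_{SS}^{-1}\Sigma_{SD}J_D\big)\dot\theta\le-c|e_S|^2+C|e_S|\,\bar u_D^{p-1}.
$$

Integrating the resulting inequality for $\sqrt V$ gives the first claim. The second follows from $w_S-w_S^S=-\Sigma_{SS}^{-1}(e_S+\Sigma_{SD}w_D)$.

Finally, $|w_m|=u^qu_m^p+O(\epsilon)$ and $u^2=\sum_{m\in S}u_m^2+O(\bar u_D^2)$. Hence $\sum_{m\in S}|w_m|^{2/p}=u^{2L/p}+O(\bar u_D)$, which gives the third claim. ∎

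### A.4 Almost Every Homogeneous Trajectory Escapes

The next proof adapts the classical recurrence argument for volume-preserving flows.

**Lemma 5.** *Let $F\ne0$ be a homogeneous polynomial of degree $\ell\ge2$ that is affine in each variable. For almost every initial point, the solution of $\dot\Theta=\nabla F(\Theta)$ reaches $\{F>0\}$ and is unbounded. If $\ell\ge3$, it blows up in finite time.*

*Proof.* We have $\frac d{d\tau}|\Theta|^2=2\ell F$. Fix a closed ball about the origin, and let $\mathcal B$ be the compact set of its points whose forward trajectories keep $F\le0$. The time-one map $\Phi$ sends $\mathcal B$ injectively into itself. It preserves volume because $\Delta F=0$. Thus $\Phi(\mathcal B)=\mathcal B$ up to a null set, and

$$
\int_{\mathcal B}|\Phi(\Theta)|^2\,d\Theta=\int_{\mathcal B}|\Theta|^2\,d\Theta.
$$

On $\mathcal B$ we have $|\Phi(\Theta)|\le|\Theta|$, strictly unless $F(\Theta)=0$. The zero set of $F$ is null, so $\mathcal B$ is null.

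Along any trajectory, $\hat\Theta$ follows a time change of gradient ascent of $F$ on the unit sphere. Hence $F(\hat\Theta)$ is nondecreasing. Once it is positive, $\frac d{d\tau}|\Theta|\ge c|\Theta|^{\ell-1}$. ∎

## B Time Ratio for $L_f=2$

We prove Theorem 1. In this appendix, the constants implicit in $\asymp$ may depend on $R$.

### B.1 A Linear Equation for Each Branch

Once $u/\epsilon$ is large, use the clock $d\sigma=|v|\,dt$ and denote $d/d\sigma$ by a prime. Put $\mu_m=W_m^{2\top}\hat v$ and $Z_m=[\mu_m,\,W_m^1]$. Then

$$
Z_m'=Z_mA(e_m)+f_m,\qquad A(e)=\begin{pmatrix}0&e^\top\\e&0\end{pmatrix},\qquad f_m=[W_m^{2\top}\hat v',\,0]. \tag{13}
$$

Since $\hat v'\perp\hat v$, Lemma 1 gives $|f_m|\le C\epsilon^2/u$. It also gives $|Z_m|=\sqrt2\,u_m+O(\epsilon)$. The symmetric matrix $A(g)$ has simple eigenvalues $\pm|g|$, and its other eigenvalues are zero. Its top eigenvector is $\zeta_g=(1,\hat g)/\sqrt2$.

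Suppose that $e_m$ is always a multiple of $s_m$. This holds in (4), and it holds in (2) when $d_m=1$. Put $Z_\pm=\mu_m\pm W_m^1\hat s_m$. We claim that, for almost every $\Theta_0$,

$$
Z_\pm'=\pm(e_m^\top\hat s_m)Z_\pm+O(|f_m|),\qquad|Z_+||Z_-|\asymp\epsilon^2. \tag{14}
$$

The first relation follows from (13). For the second, note that $W_m^{2\top}W_m^2-W_m^1\hat s_m\hat s_m^\top W_m^{1\top}$ is a constant matrix $\epsilon^2H$, and that

$$
\tfrac12(Z_+Z_-^\top+Z_-Z_+^\top)=\epsilon^2H-W_m^{2\top}(I-\hat v\hat v^\top)W_m^2.
$$

The left side has norm comparable to $|Z_+||Z_-|$. The right side is $O(\epsilon^2)$ by Lemma 1.

Let $n'\in\{1,n\}$ be the number of rows of $W_m^2$. The subtracted matrix has rank less than $n'$. Outside a proper algebraic set of $\Theta_0$, the matrix $H$ has rank at least $n'$, and so lies at a positive distance from all matrices of smaller rank. This gives the lower bound in (14).

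### B.2 Which Modality Comes First, and When?

Consider (4). By Lemma 5, some branch is unbounded for almost every $\Theta_0$. By Lemma 2, that branch eventually grows at least exponentially in $\sigma$. Since $u'\le Cu$, the clock runs to infinity. Thus each $f_m$ decays exponentially.

For every branch, (14) now gives $Z_-\to0$. Hence $|Z_+|\to\infty$, and then $|Z_+|\asymp\exp(|s_m|\sigma)$. The part of $W_m^1$ orthogonal to $s_m$ is constant. So for each large $R$ there is a time $\tau_R$ at which every branch points along $s_m$ at level $R$ and satisfies $|Z_m\zeta_{s_m}|>|Z_m|/2$. If $L\ge3$, then $\tau_R\to T_1<\infty$.

By continuous dependence, the same conditions hold for (2) at $t^R=\epsilon^{2-L}\tau_R$. On $[t^R,t_1]$, Lemma 3 with $S=\emptyset$ applies to every branch and gives $u_m'\ge cu_m$. Set $\sigma=0$ at $t_1$, and let $\sigma_0<0$ correspond to $t^R$. Since $u(t_1)^L\le C\delta$,

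$$
|e-s|\le C\delta\exp(c\sigma)\quad(\sigma_0\le\sigma\le0),\qquad\int_{\sigma_0}^0|f_m|\,d\sigma\le C\epsilon/R. \tag{15}
$$

The constants in the first bound depend only on the data and $L$.

The matrix $A(s_m)-|s_m|I$ generates contractions. Duhamel's formula and Grönwall's inequality therefore give

$$
\exp(-|s_m|(\sigma-\sigma_0))\,Z_m(\sigma)=Z_m(\sigma_0)\exp\big((A(s_m)-|s_m|I)(\sigma-\sigma_0)\big)+O\big(\delta|Z_m(\sigma_0)|+\epsilon/R\big).
$$

For small $\delta$ and large $R$, both $|Z_m|$ and $|Z_m\zeta_{s_m}|$ are thus comparable to $\epsilon\exp(|s_m|(\sigma-\sigma_0))$. Because $u(t_1)\asymp1$, we conclude that

$$
\exp(|s_a|\sigma_0)\asymp\epsilon,\qquad u_m(t_1)\asymp\epsilon^{1-k_m}. \tag{16}
$$

In particular, $a$ is activated first. If $L=2$, then $t_1=\tau_R-\sigma_0$. If $L\ge3$, then $\dot u_a\ge cu_a^{L-1}$ gives $0\le t_1-t^R\le C(R\epsilon)^{2-L}$. Both claims about $t_1$ follow.

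### B.3 When Does the Second Modality Arrive?

Fix $0<\nu<1-\max_{m\ne a}k_m$. Let $t_*$ be the first time after $t_1$ at which some $u_m$ with $m\ne a$ reaches $\epsilon^\nu$, capped at $t_1+\ln^2(1/\epsilon)$.

By Lemma 3, $\mathcal L\le\mathcal L_\emptyset-c$ after $t_1$. Hence $|w_a|\ge c$ on $[t_1,t_*]$. On this interval, Lemma 4 gives

$$
|e-g^{\{a\}}|+\big||v|-\gamma\big|\le C\exp(-c(t-t_1))+C\epsilon^\nu,\qquad|f_m|\le C\epsilon^2. \tag{17}
$$

So $\sigma=\gamma(t-t_1)+O(1)$ and $\int_0^\sigma|e_m-g_m|\le C$.

Put $Q_m(\sigma)=\epsilon^{1-\chi_mk_m}\exp(|g_m|\sigma)$. For a suitable fixed $R$, on which the constants in the next statement may depend, we prove the following.

**Claim.** *On $[t_1,t_*]$, we have $u_m\le C(\epsilon^{1-k_m}+Q_m)$ for $m\neq a$. Once $Q_m/\epsilon^{1-k_m}$ exceeds a large constant, $u_m\asymp Q_m$ and branch $m$ points along $g_m$ at level $R_0$.*

**Scalar modalities.** By Appendix B.2 and (14), $|Z_\pm|\asymp\epsilon^{1\mp k_m}$ at $\sigma=0$. The total forcing afterward is $O(\epsilon^2\ln^2(1/\epsilon))$, which is negligible compared with both quantities. Hence $|Z_{\chi_m}|\asymp Q_m$, while the other mode remains $O(\epsilon^{1-k_m})$. Since $Z_{\chi_m}=\sqrt2\,Z_m\zeta_{g_m}$, the claim follows.

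**Vector modalities.** The upper bound follows from (13), (16), (17) and Grönwall's inequality. Together, the upper bounds imply $\sigma(t_*)\to\infty$. For the lower bound, we must show that learning $a$ leaves $Z_m$ with a component along $\zeta_{g_m}$.

*Step 1: the first transition has a limit.* Put $z=W_a^{1\top}\hat\mu_a$. Since $\hat\mu_a=r_a^1$, Lemma 1 and (13) give $\hat\mu_a'=O(\epsilon/u_a)$. Hence $z'=|z|e_a+O(\epsilon)$. On bounded intervals of $\sigma$, the other branches tend to zero and $w_a=|z|^{L-1}z+o(1)$.

By the Arzelà–Ascoli theorem, subsequential limits exist. Each solves

$$
z'=|z|\big(s_a-\Sigma_{aa}|z|^{L-1}z\big),\qquad|z(0)|^L=\delta,\qquad|z(\sigma)|\le|z(0)|\exp(c\sigma)\quad(\sigma\le0).
$$

In the clock $\varrho=\int_{-\infty}^\sigma|z|$, this is the unique solution of $dz/d\varrho=s_a-\Sigma_{aa}|z|^{L-1}z$ that starts at zero. The origin of $\sigma$ is the first time at which $|z|^L=\delta$.

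The limit is therefore unique. So $w_a$ converges locally uniformly to a path $\omega(\sigma)$ that does not depend on $\Sigma_{ma}$. By (15) and (17), $\omega$ tends exponentially to $0$ at $-\infty$ and to $\omega_\infty=\Sigma_{aa}^{-1}s_a$ at $+\infty$.

*Step 2: the effect on branch $m$.* Define

$$
A_0(\sigma)=\begin{cases}A(s_m)-|s_m|I,&\sigma<0,\\A(g_m)-|g_m|I,&\sigma>0,\end{cases}\qquad E(\sigma)=-A\big(\Sigma_{ma}(\omega(\sigma)-\omega_\infty\mathbf 1_{\sigma>0})\big).
$$

Let $U(\sigma_-,\sigma_+)$ be the propagator of $Z'=Z(A_0+E)$. Expand it in the Dyson series about the contractive propagator of $A_0$. The $j$th term has operator norm at most $\|E\|_{L^1}^j/j!$.

As $\sigma_\pm\to\pm\infty$, dominated convergence applies to each term. Each limiting term begins with the projection onto $\zeta_{s_m}$ and ends with the projection onto $\zeta_{g_m}$. Therefore $U\to h\,\zeta_{s_m}\zeta_{g_m}^\top$ for a scalar $h$.

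The actual perturbation is $A(e_m-s_m)$ on $[\sigma_0,0]$ and $A(e_m-g_m)$ on $[0,\sigma(t_*)]$. Extended by zero, it converges to $E$ in $L^1(\mathbb R)$, by Step 1, (15) and (17). Hence, as $\epsilon\to0$ and $\sigma\to\infty$ with $\sigma\le\sigma(t_*)$,

$$
\exp(|s_m|\sigma_0-|g_m|\sigma)\,Z_m(\sigma)=Z_m(\sigma_0)\big(h\,\zeta_{s_m}\zeta_{g_m}^\top+o(1)\big)+O(\epsilon/R).
$$

We have $|Z_m(\sigma_0)\zeta_{s_m}|\ge|Z_m(\sigma_0)|/2\ge R\epsilon/2$. If $h\ne0$ and $R$ is large, then $Z_m$ is within a small relative error of a matrix $x\zeta_{g_m}^\top$ of norm comparable to $Q_m$. Since $w_m^\top g_m=|v|\,\mu_m^\top W_m^1g_m$, the claim follows.

*Step 3: $h\ne0$ generically.* Fix $L,\Sigma_{aa},s_a,s_m$ and regard $h$ as a function of $\Sigma_{ma}$ on $\{g_m\ne0\}$. This domain is the complement of an affine subspace of codimension $d_m\ge2$, so it is connected.

Near each of its points, $|g_m|=(g_m^\top g_m)^{1/2}$ extends holomorphically with positive real part. The spectral projections of $A(g_m)$ also extend holomorphically. The propagators of $A_0$ thus remain uniformly bounded, and $E$ is linear in $\Sigma_{ma}$. The Dyson series converges locally uniformly, so $h$ is real analytic.

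At $\Sigma_{ma}=0$ we have $h=1$. The zero set of $h$ is therefore null, and it is the set excluded in Theorem 1. Changing $\delta$ only shifts the origin of $\sigma$ and multiplies $h$ by a positive factor. This completes the proof of the claim.

**Conclusion.** The claim shows that the cap on $t_*$ is not reached, and that

$$
t_*-t_1=\min_{m\ne a}\frac{1-\chi_mk_m-\nu}{\gamma|g_m|}\,\ln\frac1\epsilon+O(1).
$$

The branch that has size $\epsilon^\nu$ at $t_*$ points along its $g_m$. By (17), Lemma 3 applies with $S=\{a\}$. It gives $0\le t_2-t_*\le C\nu\ln(1/\epsilon)+C$, with $C$ independent of $\nu$. Letting $\nu\to0$ proves (5). ∎

## C Time Ratio for $L_f\ge3$

We prove parts (b) and (c) of Theorem 2 first, and then part (a).

### C.1 Which Modality Comes First, and When?

Suppose that stage 1 succeeds, and let $a=m_1$. Choose $\Lambda$ so that the other branches of (4) satisfy $u_m\le\Lambda-1$. By the observation after Lemma 2, there are times $\tau_R\to T_1$ at which branch $a$ points along $s_a$ at level $R$.

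Consider any interval on which $u_a\ge R\epsilon$, $\dot u_a\ge cu^qu_a^{p-1}$, and $u_m\le\Lambda\epsilon$ for $m\ne a$. Integrating with respect to $u_a$ and using (12) gives

$$
\int dt\le C(R\epsilon)^{2-L},\qquad\int|\dot\theta_m|\,dt\le C\epsilon R^{2-p}\ \ (m\ne a),\qquad\int|\dot{\hat v}|\,dt\le C\epsilon\int_{R\epsilon}^\infty\frac{dx}{x^2}=\frac CR. \tag{18}
$$

By Lemma 2, these bounds apply to (4) on $[\tau_R,T_1)$. Hence its other branches and $\hat v$ converge, as stated in Section 4.1.

The rescaled solution of (2) converges to that of (4) on $[0,\tau_R]$. So Lemma 3, with $S=\emptyset$, applies from time $\epsilon^{2-L}\tau_R$. The bounds (18) hold until $t_1$ or until another branch reaches $\Lambda\epsilon$. For large $R$, the middle bound excludes the second event. Thus $a$ is activated first.

Letting $R\to\infty$ gives $\epsilon^{L-2}t_1\to T_1$. It also gives the case $j=1$ of

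$$
\theta_m(t_j)/\epsilon\to X_m^{(j)}\ \ (m\notin S_j),\qquad\hat v(t_j)\to v_*,\qquad\mathcal L(t_j)\le\mathcal L_{S_{j-1}}-c, \tag{19}
$$

where $X_m^{(j)}$ is the state of branch $m$ at the end of stage $j$.

### C.2 When Does the Next Modality Arrive?

Assume (19) and (9) at index $j$, and suppose that stage $j+1$ succeeds with winner $b$. Write $S=S_j$, and let $D$ be its complement. Choose times $\tau_R\to T_{j+1}$ at which branch $b$ of (7) points along $g_b^S$ at level $R$.

**The plateau.** Follow (2) on $[t_j,t_j+\tau_R\epsilon^{2-p}]$. Stop if $\bar u_D/\epsilon$ exceeds by $1$ its maximum along (7) on $[0,\tau_R]$. Constants in this part may depend on $R$.

For $m\in S$, the loss is at least $\mathcal L_{S\setminus\{m\}}-C(|w_m|+|w_D|)$. By (9) and (19), it follows that $|w_m|\ge c$. Lemma 4 now gives

$$
|e_S|+|w-w^S|\le C\exp(-c(t-t_j))+C\epsilon^{p-1}.
$$

By (12), $\hat v$ moves by only $O(\epsilon)$.

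In the variables $X_m=\theta_m/\epsilon$ and $\tau=\epsilon^{p-2}(t-t_j)$, each waiting branch satisfies exactly

$$
\frac{dX_m}{d\tau}=\nabla_{X_m}\big(v^\top P_m(X_m)e_m\big),
$$

with $v$ and $e_m$ treated as coefficients. These coefficients are bounded. Outside any initial interval of $\tau$, they converge uniformly to $\gamma_Sv_*$ and $g_m^S$. Grönwall's inequality gives uniform convergence to (7) on $[0,\tau_R]$. In particular, the stopping condition is never met, and $w\to w^S$ for $0<\tau\le\tau_R$.

**The exit.** Lemma 3 applies at the end of this interval. For small $\delta$ it keeps $|w_m|\ge|w_m^S|/2>0$ for $m\in S$, so $u\asymp1$.

Let $\Lambda-1$ bound the losing branches of (7) on $[0,T_{j+1}]$, and stop if one of these branches of (2) reaches $\Lambda\epsilon$. Since $\dot u_b\ge cu_b^{p-1}$, the remaining interval satisfies

$$
\int dt\le C(R\epsilon)^{2-p},\qquad\int|\dot\theta_m|\,dt\le C\epsilon R^{2-p}\ \ (m\in D\setminus\{b\}),\qquad\int\bar u_D^{p-1}dt\le C.
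$$

For large $R$ the stopping condition is not met, so $b$ is activated next. Lemma 4 gives $\int|e_S|\,dt\le C$. By (12), $\hat v$ again moves by only $O(\epsilon)$. Lemma 3 supplies the drop in loss.

Letting $R\to\infty$ proves $\epsilon^{p-2}(t_{j+1}-t_j)\to T_{j+1}$, and proves (19) at index $j+1$. Induction gives part (c). Condition (9) is automatic at $j=1$, so part (b) follows.

### C.3 Why Does Almost Every Initialization Succeed?

We use three standard facts.

- **(F1)** Every gradient trajectory of a real analytic function on a sphere converges to a critical point (Łojasiewicz, 1984).
- **(F2)** The initial points from which gradient ascent of a smooth function on a sphere converges to a critical point with a positive Hessian eigenvalue form a null set (Lee et al., 2019, applied to the time-one map).
- **(F3)** Let $\mathcal E$ be a smooth manifold of equilibria of a smooth vector field. Suppose that at each of its points the linearization has exactly $\dim\mathcal E$ zero eigenvalues, and that all others have negative real part. Then trajectories starting in a neighborhood of $\mathcal E$ converge to points of $\mathcal E$, and the limit map is $C^1$ (Fenichel, 1979; Falconer, 1983). Being the identity on $\mathcal E$, this map is a submersion near $\mathcal E$.

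**Stage 1 has a single winner.** By Lemma 5, almost every solution of (4) blows up with $F>0$. In the clock $d\varsigma=|\Theta|^{L-2}d\tau$, its direction follows gradient ascent on the unit sphere. This clock runs to infinity because $d\ln|\Theta|/d\varsigma$ is bounded. By (F1) and (F2), for almost every $\Theta_0$ the direction converges to a critical point $\xi$ with $F(\xi)>0$ and no positive Hessian eigenvalue.

Write $F=\sum_mF_m$, where $F_m=s_m^\top w_m$. Pairing $\nabla F(\xi)=LF(\xi)\xi$ with one layer gives $F_m(\xi)=LF(\xi)|W_m^l|^2$. So $F_m(\xi)>0$ for every nonzero branch $\xi_m$.

Suppose that two branches $\xi_a,\xi_b$ are nonzero. Scale them by $(1+x/|\xi_a|^2)^{1/2}$ and $(1-x/|\xi_b|^2)^{1/2}$. This curve stays on the sphere, and along it

$$
F=F_a(\xi)\big(1+x/|\xi_a|^2\big)^{p/2}+F_b(\xi)\big(1-x/|\xi_b|^2\big)^{p/2}+\text{constant}.
$$

Its second derivative at $x=0$ is positive because $p>2$, a contradiction. Hence $\xi$ has exactly one nonzero branch, $a$.

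For $m\ne a$, (12) gives

$$
\Big|\frac{d\ln\bar u_m}{d\varsigma}\Big|\le C\Big(\frac{\bar u_m}{|\Theta|}\Big)^{p-2}\to0,\qquad\text{while}\qquad\frac{d\ln|\Theta|}{d\varsigma}\to LF(\xi)>0.
$$

So $\bar u_m/|\Theta|$ decays exponentially. The first derivative is therefore integrable, and $u_m$ is bounded. Stage 1 succeeds.

**Later stages succeed from almost every state.** Fix $v_*$ and a set $S$ with $g^S\ne0$. By Lemma 5, each branch with $g_m^S\ne0$ has a finite blow-up time $T(X_m)$ for almost every $X_m$. Since $T(\lambda X_m)=\lambda^{2-p}T(X_m)$ for $\lambda>0$, each finite level set of $T$ meets every ray at most once and is null. By Fubini's theorem, ties form a null set.

Given the state of the winner, the losers are moved by a flow map for a fixed time. This map is a diffeomorphism onto its image, so it pulls null sets back to null sets. Downward induction on $|S|$ shows that all later stages succeed from almost every state of the waiting branches.

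**Stage 1 avoids the exceptional states.** It remains to show that the blow-up does not concentrate the waiting branches on a null set. Fix $a$ with $s_a\neq0$. Let $Y$ collect branch $a$ and the trunk, and let $X$ collect the other branches. Write $F=F_a(Y)+G(X,Y)$, where $G$ has degree $q$ in $Y$.

Put $Y=\eta/\rho$ with $|\eta|=1$. In the clock $\rho^{2-L}d\tau$, equation (4) becomes

$$
\rho'=-\rho\,\eta^\top V,\qquad\eta'=V-(\eta^\top V)\eta,\qquad X'=\rho^{p-2}\nabla_XG(X,\eta), \tag{20}
$$

where $V=\nabla F_a(\eta)+\rho^p\nabla_YG(X,\eta)$. This system is smooth across $\rho=0$.

Let $\mathcal K$ be the compact manifold of those $\eta$ whose $L$ layers equal $L^{-1/2}r^lr^{l-1\top}$, for unit vectors with $r^0=\hat s_a$ and $r^L=1$. Then $\mathcal E=\{\rho=0,\ \eta\in\mathcal K\}$, with $X$ arbitrary, is a manifold of equilibria.

Every trajectory found above with winner $a$ converges to a point of $\mathcal E$. Indeed, Lemma 1 gives the rank-one form, and $r_a^0\to\hat s_a$ because the part of $W_a^1$ orthogonal to $s_a$ is constant and $F_a>0$. The limit point records $v_*=r^p$ and the final states of the waiting branches.

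We check the hypothesis of (F3). For $\eta$ near $\mathcal K$, define unit vectors upward from $r^0=\hat s_a$ by $W^lr^{l-1}=\beta_lr^l$, with $\beta_l>0$. Put $N_l=W^l-\beta_lr^lr^{l-1\top}$. Then $F_a=|s_a|\prod_l\beta_l$ and $\sum_l\beta_l^2+\sum_l|N_l|^2=1$. Since $\ln x\le x-1-c(x-1)^2$ near $1$,

$$
\sum_l\ln(L\beta_l^2)\le-L\sum_l|N_l|^2-c\sum_l(L\beta_l^2-1)^2\le-c\,\operatorname{dist}(\eta,\mathcal K)^2.
$$

So the spherical Hessian of $F_a$ is negative definite normal to $\mathcal K$. The linearization of (20) is block triangular, with diagonal blocks $-LF_a<0$, this Hessian, and zero. Thus (F3) applies.

By Fubini's theorem and the preceding step, the points of $\mathcal E$ from which a later stage fails form a null set. Any trajectory converging to a point of $\mathcal E$ lies, at some rational time $\tau$, in the neighborhood where the limit map is a submersion. Submersions and flow maps pull null sets back to null sets. Hence the exceptional $\Theta_0$ form a null set.

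Finally, the points near $\mathcal E$ with $\rho>0$ form a nonempty open set on which $a$ wins. This proves part (a). ∎

## D Solvable Cases

### D.1 Balanced and Aligned Weights

Consider weights of the form

$$
W_m^1=r_m^1z_m^\top,\qquad W_m^l=|z_m|\,r_m^lr_m^{l-1\top}\ \ (l\ge2),\qquad W^l=u\,r^lr^{l-1\top},
$$

with $u^2=\sum_m|z_m|^2$. Substitution shows that this form is preserved, with fixed unit vectors and $\dot z_m=u^q|z_m|^{p-1}e_m$.

In stage 1, $z_m=u_m\hat s_m$ and $u_m(0)=1$. Hence

$$
u_m^{2-p}=1-(p-2)|s_m|\int_0^\tau u^q\,d\tau'=1-k_m+k_mu_a^{2-p}.
$$

Only branch $a$ is unbounded, and

$$
T_1=\int_1^\infty\frac{du_a}{|s_a|\,u^qu_a^{p-1}}=\frac I{|s_a|}.
$$

Each other branch ends at a vector $z_m^*$ along $\hat s_m$, with $|z_m^*|^{2-p}=1-k_m$.

In stage 2, $\dot z_m=\gamma|z_m|^{p-1}g_m$. So $z_m=z_m^*+x|z_m^*|\hat g_m$, where $x(0)=0$ and

$$
\dot x=\gamma|g_m|\,|z_m^*|^{p-2}\,(1+2x\cos\phi_m+x^2)^{(p-1)/2}.
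$$

The blow-up time of this equation is

$$
\frac{(1-k_m)\,\Omega_p(\phi_m)}{(p-2)\,\gamma|g_m|}.
$$

By hypothesis, stage 2 succeeds with winner $b$. Theorem 2(b) gives Corollary 3. ∎

### D.2 Wide Gaussian Weights

In late fusion, the branches of (4) are decoupled. For $m\in\{a,b\}$, replace $W_m^1$ by the column $W^1=W_m^1\hat s_m$ and consider gradient ascent of the scalar $F=W^L\cdots W^1$. Let $(-T_m^-,T_m^+)$ be its interval of existence. Negating $W^1$ reverses time, so the four variables $T_a^\pm,T_b^\pm$ have the same law.

During stage 1, branch $m$ moves along this orbit at speed $|s_m|$. On the event $T_a^+/|s_a|<T_b^+/|s_b|$, branch $a$ wins, and branch $b$ continues along its orbit with velocity $\chi_b|g_b|$. On this event, almost surely,

$$
\lim_{\epsilon\to0}\frac{t_2}{t_1}=1+\frac{|s_a|\,T_b^{\chi_b}/T_a^+-\chi_b|s_b|}{|g_b|}. \tag{21}
$$

It suffices to show that ratios of the four variables tend to $1$ in probability. All constants below are independent of $n$.

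Let $\mathcal G$ be the set of initial points at which every layer has operator norm at most $3$, $|F|\le n^{-1/4}$, and $|W^L\cdots W^2|\ge1/2$. Its probability tends to $1$, for three reasons. The operator norm of a square layer tends to $2$. The variable $F$ has mean zero and variance $1/n$. The quantity $|W^L\cdots W^2|^2$ is distributed as a product of $L-1$ independent normalized chi-square variables with $n$ degrees of freedom.

Start in $\mathcal G$ and put $N=|W^1|^2+9L$. The conservation laws give $\|W^l\|_{\rm op}^2\le N$. Each layer gradient has rank one, so $|F|\le\|W^l\|_{\rm op}|\nabla_{W^l}F|$. Therefore

$$
\dot N=2F,\qquad|F|\le N^{L/2},\qquad\dot F=|\nabla F|^2\ge LF^2/N.
$$

Where the operator norms are bounded, $\nabla F$ is bounded and Lipschitz in Frobenius norm, uniformly in $n$. Since $|\nabla F|\ge1/2$ initially, there is $\tau_0>0$ such that $N\le C$ on $[0,\tau_0]$ and $F(\tau_0)\ge c$ for large $n$. After $\tau_0$, the ratio $F/N^{L/2}$ is nondecreasing, and so $\dot N\ge cN^{L/2}$.

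It follows that $\tau_0\le T^+\le C$. For large $R$, the hitting time $H_R$ of $N=R$ satisfies

$$
0\le T^+-H_R\le CR^{1-L/2}.
$$

Compare two initial points of $\mathcal G$ up to the earlier of their hitting times. Grönwall's inequality, together with $\dot N\ge c$ after $\tau_0$, shows that $H_R$ is $C_R$-Lipschitz on $\mathcal G$. Extend it to a $C_R$-Lipschitz function on the whole space. By the Gaussian Poincaré inequality, the extension has variance at most $C_R^2/n$.

With probability tending to $1$, all four variables are therefore at least $\tau_0$ and within $2CR^{1-L/2}$ of one deterministic number. Letting $R\to\infty$ shows that their ratios tend to $1$ in probability. Equation (21) gives Corollary 4. ∎
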